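# Gradient Descent from a Fixed Initialization Needs as Many Bits as the Dataset, Even When One Neuron Generates the Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many parameters gradient descent needs when its initialization is fixed before the dataset is chosen and the labels come from a single cosine neuron. For inputs with $m_x$ bits, such data can be fitted exactly with $m_x+1$ parameters. Consider any differentiable model with $d$ parameters and any initialization whose outputs lie well inside the range of the labels. We prove that all but an exponentially small fraction of the neurons label a dataset of $n$ samples on which the loss is at least a constant, while the gradient is exponentially small in $nm_x/(n+d)$, up to a polynomial factor. This exponent is optimal up to a constant for $d\ge 2n$. Consequently, gradient descent with $b$-bit gradients needs $\Theta(nm_x/b)$ parameters, which is as many as it needs for arbitrary labels. The proof also gives a sparse form of Carathéodory's theorem for every class of large statistical query dimension, and hence similar bounds for classification.

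## I. Introduction

A network that can express a dataset need not be trainable on it, and a basic task of the theory of over-parameterization is to measure the difference in parameters. Kawaguchi and Huang [1] formalized this task. They showed that $\tilde O(n)$ parameters suffice for gradient descent to fit $n$ samples, and that $n$ parameters are necessary. Quantitative guarantees at nearly linear size were later obtained for random inputs [2]–[4], and the tangent kernel has been bounded below for arbitrary separated inputs [5].

These results leave two matters open. First, the lower bound in [1] concerns expressivity: $n$ arbitrary real labels cannot be described by fewer than $n$ numbers. The same is true of the law of robustness [6], which requires noisy labels. Neither applies to labels that follow a simple rule, and [1] proposes trainability on restricted families of datasets as a direction for further study. Second, the upper bounds draw the initialization independently of the data. A published checkpoint or a fixed seed must instead serve every dataset that is later presented to it.

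For arbitrary labels, the cost of a fixed initialization follows from the pigeonhole argument familiar from sparse recovery [7]. If the gradient has far fewer bits than the dataset, then two sets of inputs have nearly the same sum of parameter gradients. Labels that give the two sets opposite residuals make the gradient of the loss nearly vanish. However, a teacher with $m_x+1$ bounded weights cannot be expected to produce $n\gg m_x$ prescribed residuals. One may therefore hope that simple labels remove the obstruction.

Known hardness results do not decide this question.

- For parities and periodic neurons, the *population* gradient carries exponentially little information [8]–[10]. The gradient on $n$ independent samples, however, fluctuates at scale $n^{-1/2}$. With precision finer than about $1/n$, gradient descent on a suitable model can simulate any sample-based learner [11].
- Such classes cannot be represented linearly in low dimension [12]–[14]; see [15], [16] for the relation to distribution-free gradient descent. Together with Carathéodory's theorem, this yields a bad weighted dataset with $d+1$ points. It says nothing about the over-parameterized regime $d\ge n$.
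- Gradient-canceling attacks [17] pursue a related goal, but do not require the labels to be correct for a small teacher.

In this paper, we prove that simple labels do not remove the obstruction. For every architecture, labels from one neuron force the same order of size as arbitrary labels. Since these datasets are expressible with $m_x+1$ parameters, the excess is a cost of optimization alone. Table I places the result among the earlier ones.

**Table I.** Number of trained parameters for $n$ samples, input dimension $m_x$, and $b$-bit gradients.

| Reference | Labels | Initialization | # Parameters |
|---|---|---|---|
| [1] | arbitrary | independent of the data | $\tilde O(n)$ sufficient |
| [1] | arbitrary | any | $n$ necessary (expressivity) |
| [6] | noisy | any | $\tilde\Omega(nm_x)$ necessary for a smooth fit (expressivity) |
| pigeonhole | arbitrary | fixed | $\Omega(nm_x/b)$ necessary |
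| [12] and Carathéodory | parity, weighted | fixed | $n$ necessary |
| this paper | one neuron | fixed | $\Theta(nm_x/b)$ necessary and sufficient |

The proof builds the gradient one sample at a time. The residual of each sample is chosen so that the running sum reveals only part of the sample's identity. A second-moment estimate then shows that the sum barely changes in law when the labels are required to be correct. Estimates of this type come from statistical query and memory lower bounds [8], [18], [19], and entropy increments of random walks are also a classical tool [20]. The new ingredient is a stopping rule that connects the two: a residual must be kept small only when the entropy of the sum grows substantially, and this cannot happen often.

## II. Preliminaries

The inputs belong to a finite set $\mathcal X\subset\mathbb Z^{m_x}$ of size $M\ge2$. The main example is $\mathcal X=\{0,1\}^{m_x}$. A *model* is any function $f:\mathcal X\times\mathbb R^d\to\mathbb R$ that is differentiable in its parameter vector $\theta$. Only trained parameters count toward $d$. The depth, the activation units, and the frozen weights are unrestricted. We write $\|\cdot\|$ for the Euclidean norm, and we take $n$ to be even.

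The *teacher* with weights $\omega=(w,w_0)\in[0,2\pi]^{m_x+1}$ is the neuron
$$h_\omega(x)=\cos(w^\top x+w_0).$$
Fractions of teachers refer to the uniform measure on $\omega$. A dataset *labeled by* $h_\omega$ is a list $((x_i,y_i))_{i=1}^n$ with $x_i\in\mathcal X$ and $y_i=h_\omega(x_i)$. Inputs may repeat. The objective is
$$J(\theta)=\frac1n\sum_{i=1}^n\big(f(x_i,\theta)-y_i\big)^2 .$$
For an initialization $\theta^0$, let $G=\max_{x\in\mathcal X}\|\nabla_\theta f(x,\theta^0)\|$. We assume that $G>0$, since otherwise gradient descent never moves.

**Assumption 1** (Initial outputs inside the label range). $|f(x,\theta^0)|\le 1/2$ for all $x\in\mathcal X$.

**Assumption 2** (Finite precision). The optimizer receives $Q(\nabla J(\theta))$, where $\|Q(g)-g\|\le 2^{-b}G$ for all $g$, and $Q(g)=0$ whenever $\|g\|\le 2^{-b}G$.

Inputs that violate Assumption 1 can be removed from $\mathcal X$, which affects our bounds only through $M$. Alternatively, one can scale the teacher by the size of the initial outputs. Some condition of this kind is needed: if every output exceeds every label by a constant, then the gradient of a trainable output bias is never small.

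Rounding each coordinate to a grid satisfies the two parts of Assumption 2, with values of $b$ that differ by $O(\log d)$. Our positive result uses only the first part, and our negative result uses only the second. Among the results below, only Corollary 1 relies on Assumption 2.

## III. Main Trainability Results

This section defines trainability for a fixed initialization and then determines the number of parameters that it requires.

### A. Problem formalization

The probable trainability of [1] asks that, for each dataset, most initializations succeed. We ask that one initialization succeed on all datasets, but only on those labeled by a teacher.

**Definition 1.** Let $\mathcal X=\{0,1\}^{m_x}$. The *uniform trainability* $\mathcal U_{n,b}(d)$ is true if there exist a model with $d$ parameters, an initialization $\theta^0$ satisfying Assumption 1, and learning rates $\eta\in\mathbb R^d$ with the following property. For every $Q$ satisfying Assumption 2, every teacher, and every dataset of size $n$ labeled by that teacher, the iteration
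$$\theta^{t+1}=\theta^t-\eta\odot Q(\nabla J(\theta^t))$$
reaches $J(\theta^t)\le 2^{-b/2}$ for some $t$. Here $\odot$ is the entrywise product.

The model and its initialization may be designed specifically for cosine neurons, and the number of iterations is unlimited.

### B. Analysis

The following theorem is our main result.

**Theorem 1.** *Let $f$ be any model with $d$ parameters, and let $\theta^0$ satisfy Assumption 1. Let $0<\epsilon\le1/2$ satisfy*
$$\log M\ \ge\ 18\Big(1+\frac dn\Big)\log\frac{6nd}{\epsilon}. \tag{1}$$
*Then all but a fraction $64M^{-1/6}$ of the teachers label a dataset of size $n$ for which*
$$J(\theta^0)\ge\frac1{10}\qquad\text{and}\qquad\|\nabla J(\theta^0)\|\le\epsilon G .$$

Condition (1) implies that $64M^{-1/6}<1/100$. It allows $\epsilon=6nd\,M^{-n/(18(n+d))}$ whenever this number is at most $1/2$. For $d=\tilde O(n)$ and binary inputs, the relative gradient is therefore $\mathrm{poly}(n)\,2^{-\tilde\Omega(m_x)}$. As a numerical example, take 8-bit images of size $224\times224\times3$, with $n=1.28\times10^6$ and $d=10^8$. Then one may take $\epsilon=2^{-790}$.

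The next theorem shows that the exponent cannot be improved, and that it disappears when the model is drawn independently of the data. Its proof is a standard union bound. We call a dataset *consistent* if equal inputs have equal labels; the labels are otherwise arbitrary.

**Theorem 2.** *Let $d\ge2n$ and $f(x,\theta)=\theta^\top\phi(x)$, where the vectors $\phi(x)$, $x\in\mathcal X$, are independent and uniform in the unit ball of $\mathbb R^d$.*

*(a) With probability at least $1-2^{-d/2}$, every consistent dataset of size $n$ and every $\theta$ satisfy*
$$\|\nabla J(\theta)\|\ge\frac{M^{-2n/d}}{2n}\sqrt{J(\theta)}. \tag{2}$$

*(b) For each fixed consistent dataset of size $n$, with probability at least $1-n2^{-d/2}$, every $\theta$ satisfies $\|\nabla J(\theta)\|\ge\sqrt{J(\theta)}/(2n)$.*

The two theorems locate the threshold up to a constant factor.

**Corollary 1.** *Suppose that $\log_2(6n^2m_x)\le b\le m_x/72$. Then*
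$$\mathcal U_{n,b}(d)=\text{false}\ \text{ for }d\le\frac{nm_x}{72\,b},\qquad \mathcal U_{n,b}(d)=\text{true}\ \text{ for }d\ge\frac{8\,nm_x}{b}.$$

Thus, the $db$ bits of the gradient must be comparable to the $nm_x$ bits of the inputs. The negative part also applies to every full-batch method that stays in place as long as it receives zero gradients, including momentum and Adam without weight decay.

When only the output layer is trained, as in the proof of the upper bound in [1], the obstruction holds in exact arithmetic and for every optimizer.

**Corollary 2.** *If $f$ is affine in $\theta$, then on each dataset of Theorem 1, every $\theta$ with $J(\theta)\le1/20$ satisfies $\|\theta-\theta^0\|\ge1/(20\epsilon G)$.*

The i.i.d. feature map of Theorem 2 can be replaced by an ordinary random layer, at the cost of logarithmic factors.

**Remark 1.** The functions $\omega\mapsto\sqrt2\,h_\omega(x)$, $x\in\mathcal X$, form a bounded orthonormal system. Let $\phi(x)=d^{-1/2}(h_{\omega_1}(x),\dots,h_{\omega_d}(x))$ with independent uniform $\omega_j$. Suppose that $d\ge Cn\log M\,\log^3(2n\log M)$. The restricted isometry theorem for such systems [21, Ch. 12] gives, with positive probability, $\|\sum_xa_x\phi(x)\|\ge\|a\|/2$ for all $n$-sparse $a$. Hence $\|\nabla J\|\ge\sqrt J/n$ on all consistent datasets of size $n$.

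## IV. Proofs of Trainability

### A. Proof of Theorem 1

We first work in an abstract setting, which is also used in Section V. Let $T=n/2$, let $K\ge1$ be an integer, and let $\mathcal K=\{\pm1,\dots,\pm K\}$. Let $\mu$ be a probability distribution on $\mathcal X$, and write $\mathbb E_x$ for the expectation over $x\sim\mu$.

We are given maps $v_k:\mathcal X\to\mathbb R^d$, for $-K\le k\le K$, such that
$$v_{-k}=-v_k,\qquad \|v_{k+1}(x)-v_k(x)\|\le1/K. \tag{3}$$
In particular, $v_0=0$ and $\|v_k(x)\|\le1$. We are also given a random function $p_\omega:\mathcal X\times\mathcal K\to[0,\infty)$ such that, for every $k\in\mathcal K$ and every $g:\mathcal X\to\mathbb R$,
$$\mathbb E_\omega\Big(\mathbb E_x\big[(p_\omega(x,k)-1)g(x)\big]\Big)^2\le\frac1N\,\mathbb E_x\,g(x)^2, \tag{4}$$
where
$$\log N\ge16\Big(1+\frac dn\Big)\log(nK). \tag{5}$$
A pair $(x,k)$ is *admissible* if $p_\omega(x,k)>0$. In the application, $v_k(x)$ is the gradient contributed by input $x$ at residual level $k$, and admissibility means that the teacher produces this residual at $x$.

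We define a *reference walk* that does not depend on $\omega$. Let $\xi_1,\dots,\xi_T$ be independent vectors with density proportional to $e^{-K\|\xi\|}$, so that $\mathbb E\|\xi_j\|=d/K$. Set $s_0=0$. Step $j$ has three parts.

1. Set $z_j=s_{j-1}+\xi_j$. Let $u_j$ be the unconditional density of $z_j$, and define
$$\rho_j(s)=\sum_{k=-K}^K\mathbb E_x\,u_j(s-v_k(x)).$$
2. Independently draw $x_j\sim\mu$ and a uniform sign $\sigma_j$. Let $l_j$ be the least $l\in\{1,\dots,K\}$ such that
$$\rho_j\big(z_j+v_{\sigma_jl}(x_j)\big)\le N^{-1/2}u_j(z_j). \tag{6}$$
If there is no such $l$, let $l_j=K$.
3. Set $k_j=\sigma_jl_j$ and $s_j=z_j+v_{k_j}(x_j)$.

A step is *short* if $|k_j|<K$.

The functions $u_j$ and $\rho_j$ are deterministic, with $\rho_j\ge u_j$ and $\int\rho_j=2K+1$. Both are positive mixtures of translates of $e^{-K\|\cdot\|}$, so their logarithms are $K$-Lipschitz.

Let $q_j(z,x,k)\in\{0,1/2\}$ be the probability that $k_j=k$ when $z_j=z$ and $x_j=x$. Put
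$$g_{j,s,k}(x)=u_j(s-v_k(x))\,q_j(s-v_k(x),x,k).$$
The density of $s_j$ is then
$$\nu_j(s)=\sum_{k\in\mathcal K}\mathbb E_x\,g_{j,s,k}(x)\le\rho_j(s). \tag{7}$$

The first lemma shows that the reference walk is symmetric, that no single input contributes too much to its density, and that most of its steps are not short.

**Lemma 1.** *(a) The density $\nu_T$ is even.*

*(b) For all $j,s,k,x$, we have $g_{j,s,k}(x)\le\frac e2\sqrt N\,\rho_j(s)$.*

*(c) The expected number of short steps is at most $T/4$.*

*Proof of Lemma 1.* (a) If $s_{j-1}$ is symmetric, then $u_j$ is even, and $\rho_j$ is even by (3). The substitution $(z_j,\sigma_j)\mapsto(-z_j,-\sigma_j)$ preserves the joint law, leaves $l_j$ unchanged, and negates $s_j$. The claim follows by induction.

(b) Suppose that $q_j(z,x,k)>0$, and write $k=\sigma l$ with $l=|k|$. Then
$$\rho_j\big(z+v_{\sigma(l-1)}(x)\big)\ge N^{-1/2}u_j(z).$$
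For $l>1$, this holds because (6) fails at $l-1$. For $l=1$, it holds because $\rho_j\ge u_j$. The point $z+v_k(x)$ is within distance $1/K$ of $z+v_{\sigma(l-1)}(x)$, so
$$\rho_j(z+v_k(x))\ge e^{-1}N^{-1/2}u_j(z).$$
Now take $z=s-v_k(x)$ and use $q_j\le1/2$.

(c) Let $\operatorname{Ent}$ denote differential entropy. All entropies below are finite, because the densities are bounded and have finite first moments. Define
$$W_j=\log\frac{u_j(z_j)}{\rho_j(s_j)} .$$
By (7),
$$\operatorname{Ent}(s_j)\ge-\mathbb E\log\rho_j(s_j)=\operatorname{Ent}(z_j)+\mathbb EW_j. \tag{8}$$
On a short step, (6) gives $W_j\ge\frac12\log N$. On every step, $W_j\ge-\log(1+e^{-W_j})$. Moreover,
$$\mathbb Ee^{-W_j}=\sum_{k\in\mathcal K}\mathbb E_x\int q_j(z,x,k)\,\rho_j(z+v_k(x))\,dz\le K(2K+1).$$
Since $1+K(2K+1)\le4K^2\le(nK)^2$, Jensen's inequality yields
$$\mathbb EW_j\ge\tfrac12\log N\cdot\mathbb P(\text{step }j\text{ is short})-2\log(nK).$$
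Adding independent noise does not decrease entropy, so $\operatorname{Ent}(z_j)\ge\operatorname{Ent}(s_{j-1})$ for $j\ge2$. Also, $z_1=\xi_1$. Let $R$ be the expected number of short steps. Summing (8) gives
$$\operatorname{Ent}(s_T)\ge\operatorname{Ent}(\xi_1)+\tfrac R2\log N-n\log(nK). \tag{9}$$

For an upper bound, observe that
$$\mathbb E\|s_T\|\le T(d/K+1)\le nd=\mathbb E\|nK\xi_1\|.$$
The vector $nK\xi_1$ has density proportional to $e^{-\|s\|/n}$, which maximizes entropy under this moment bound. Hence
$$\operatorname{Ent}(s_T)\le\operatorname{Ent}(\xi_1)+d\log(nK).$$
Together with (9) and (5), this gives
$$R\le\frac{2(n+d)\log(nK)}{\log N}\le\frac n8=\frac T4.\qquad\blacksquare$$

For each $\omega$, we now define a *teacher walk* that uses only admissible pairs. Set $\hat s_0=0$ and $\hat z_j=\hat s_{j-1}+\xi_j$. Given $\hat z_j=z$, choose $(x,k)$ with probability
$$\frac{\mu(x)\,p_\omega(x,k)\,q_j(z,x,k)}{a_j(z)},\qquad a_j(z)=\sum_{k\in\mathcal K}\mathbb E_x\big[p_\omega(x,k)\,q_j(z,x,k)\big],$$
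and set $\hat s_j=z+v_k(x)$. The functions $q_j$ are those of the reference walk. If $a_j(z)=0$, the walk is killed. Let $\hat u_j$ and $\hat\nu_j$ be the subprobability densities of $\hat z_j$ and $\hat s_j$.

The second lemma shows that the two walks have nearly the same endpoint law.

**Lemma 2.** *With probability at least $1-64N^{-3/16}$ over $\omega$, we have $\|\hat\nu_T-\nu_T\|_1\le1/32$, and the teacher walk makes at most $5T/16$ short steps in expectation.*

*Proof of Lemma 2.* Define
$$A_j=\sum_{k\in\mathcal K}\int u_j(z)\,\Big|\mathbb E_x\big[(p_\omega(x,k)-1)\,q_j(z,x,k)\big]\Big|\,dz,$$
$$B_j=\sum_{k\in\mathcal K}\int\Big|\mathbb E_x\big[(p_\omega(x,k)-1)\,g_{j,s,k}(x)\big]\Big|\,ds .$$
Neither $q_j$ nor $g_{j,s,k}$ depends on $\omega$, so (4) applies to both. It gives $\mathbb E_\omega A_j\le KN^{-1/2}$. By (4), Lemma 1(b), and the Cauchy–Schwarz inequality,
$$\mathbb E_\omega B_j\le\sum_{k\in\mathcal K}\int\Big(\frac{e}{2\sqrt N}\,\rho_j(s)\,\mathbb E_xg_{j,s,k}(x)\Big)^{1/2}ds\le\Big(\frac{e}{2\sqrt N}\cdot2K(2K+1)\Big)^{1/2}\le3KN^{-1/4}.$$
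The middle inequality uses $\int\nu_j=1$.

Let $\Delta=\sum_{j=1}^T(A_j+B_j)$. By (5), $\mathbb E_\omega\Delta\le2nKN^{-1/4}\le2N^{-3/16}$. Thus $\Delta\le1/32$ with the stated probability. Fix such an $\omega$.

Let $\Pi_j$ and $\hat\Pi_j$ be the measures of the triple $(z,x,k)$ at step $j$ of the reference walk and the teacher walk, respectively. Put $e_j=\|\hat\nu_j-\nu_j\|_1$ and $e_0=0$. Convolution with the noise is a contraction, so $\|\hat u_j-u_j\|_1\le e_{j-1}$.

The measures $\hat\Pi_j$ and $p_\omega\Pi_j$ have the same conditional law given $z$. Therefore,
$$\|\hat\Pi_j-p_\omega\Pi_j\|_1=\int_{a_j>0}|\hat u_j-a_ju_j|\le e_{j-1}+\int u_j\,|1-a_j|\le e_{j-1}+A_j. \tag{10}$$
The image of $p_\omega\Pi_j$ under $(z,x,k)\mapsto z+v_k(x)$ has density
$$\sum_{k\in\mathcal K}\mathbb E_x\big[p_\omega(x,k)\,g_{j,s,k}(x)\big],$$
which is within $B_j$ of $\nu_j$ in $L^1$. Hence $e_j\le e_{j-1}+A_j+B_j$, and so $e_T\le\Delta$.

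Finally, the masses that $p_\omega\Pi_j$ and $\Pi_j$ assign to $\{|k|<K\}$ differ by at most $A_j$. By (10), the probabilities of a short $j$-th step in the two walks differ by at most $e_{j-1}+2A_j\le2\Delta\le1/16$. Lemma 1(c) completes the proof. $\blacksquare$

An approximately symmetric endpoint can be canceled by a second copy of itself.

**Lemma 3.** *Assume (3)–(5). With probability at least $1-64N^{-3/16}$ over $\omega$, there are admissible pairs $(x_1,k_1),\dots,(x_n,k_n)$, at least half of them with $|k_i|=K$, such that*
$$\Big\|\frac1n\sum_{i=1}^nv_{k_i}(x_i)\Big\|\le\frac{4d}K .$$

*Proof of Lemma 3.* Fix $\omega$ as in Lemma 2. Since $\nu_T$ is even,
$$\int\min\{\hat\nu_T(s),\hat\nu_T(-s)\}\,ds\ge1-2\|\hat\nu_T-\nu_T\|_1\ge\frac{15}{16}.$$
We can therefore couple two teacher walks so that, with probability at least $15/16$, both survive and their endpoints sum to zero.

Each walk keeps its marginal law under this coupling. By Markov's inequality, more than $n/2$ of their $n$ steps are short with probability at most $10/16$. Likewise, the norms of their $n$ noise vectors sum to more than $4nd/K$ with probability at most $4/16$.

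The three exceptional probabilities total at most $15/16$, so some outcome avoids all of them. For this outcome, $\sum_iv_{k_i}(x_i)$ is the negative of the sum of the noise vectors. $\blacksquare$

We now finish the proof of Theorem 1. Let $\mu$ be uniform, and set
$$K=\lceil5d/\epsilon\rceil,\qquad\phi(x)=\nabla_\theta f(x,\theta^0)/G,\qquad v_k(x)=\frac kK\,\phi(x).$$
Then (3) holds, and $10\le K\le6d/\epsilon$.

For $1\le k\le K$, let $I_k=\big(\frac{k-1}{2K},\frac k{2K}\big]$ and $I_{-k}=-I_k$. Define the residual $r_\omega(x)=f(x,\theta^0)-h_\omega(x)$, and put
$$p_\omega(x,k)=\frac{\mathbf 1\{r_\omega(x)\in I_k\}}{\mathbb P_\omega(r_\omega(x)\in I_k)} .$$

The phases $w^\top x+w_0$ modulo $2\pi$ are uniform and pairwise independent over $x\in\mathcal X$. Indeed, each phase is uniform and independent of $w$, while $w^\top(x-x')$ is uniform modulo $2\pi$ whenever $x-x'$ is a nonzero integer vector.

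The density of $h_\omega(x)$ is at least $1/\pi$ on $(-1,1)$. By Assumption 1, $f(x,\theta^0)-I_k\subset[-1,1]$. Thus $\mathbb P_\omega(r_\omega(x)\in I_k)\ge1/(2\pi K)$. For fixed $k$, the variables $p_\omega(x,k)$ are therefore pairwise independent, with mean $1$ and variance at most $2\pi K$. This proves (4) with $N=M/(2\pi K)$.

By (1), $\log(2\pi K)\le2\log(nK)\le\frac19\log M$. Hence $N\ge M^{8/9}$. This implies (5), as well as $64N^{-3/16}\le64M^{-1/6}$.

Take the inputs supplied by Lemma 3 and label them by $h_\omega$. Admissibility gives $|2r_\omega(x_i)-k_i/K|\le1/K$, so
$$\|\nabla J(\theta^0)\|=G\,\Big\|\frac1n\sum_{i=1}^n2r_\omega(x_i)\phi(x_i)\Big\|\le G\,\frac{4d+1}K\le\epsilon G .$$
At least half of the residuals have magnitude at least $(K-1)/(2K)\ge0.45$. Therefore $J(\theta^0)\ge0.45^2/2>1/10$. $\blacksquare$

### B. Proof of Theorem 2

Let $\mathbb B^r$ denote the unit ball of $\mathbb R^r$. Fix a subspace $V\subset\mathbb R^d$ of dimension $r<n$, and let $0<t\le1$. In suitable orthonormal coordinates, the points of $\mathbb B^d$ within distance $t$ of $V$ lie in $\mathbb B^r\times t\mathbb B^{d-r}$. Since $\mathbb B^r\times\mathbb B^{d-r}\subset\sqrt2\,\mathbb B^d$ and $d-r\ge d/2$,
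$$\mathbb P\big(\operatorname{dist}(\phi(x),V)\le t\big)\le(2t)^{d/2}.$$

Take $t=\frac14M^{-2n/d}$ and apply a union bound over at most $M^n$ tuples of inputs. With probability at least $1-2^{-d/2}$, every $\phi(x)$ has distance greater than $t$ from the span of any $n-1$ or fewer other feature vectors.

On this event, $\|\sum_xa_x\phi(x)\|\ge t\max_x|a_x|$ for every $n$-sparse vector $a$. Suppose that input $x$ occurs $n_x$ times in the dataset and has residual $r_x$. Then
$$\|\nabla J(\theta)\|=\frac2n\Big\|\sum_xn_xr_x\phi(x)\Big\|\ge\frac{2t}n\max_{x:\,n_x>0}|r_x|\ge\frac{2t}n\sqrt{J(\theta)}.$$
This proves (a). For (b), the union bound involves at most $n$ events, and we take $t=1/4$. $\blacksquare$

### C. Proofs of Corollaries 1 and 2

Suppose that $d\le nm_x/(72b)$, and let $\epsilon=2^{-b}$. Then $\log_2(6nd/\epsilon)\le2b$ and $36b(1+d/n)\le m_x$, so (1) holds. On a dataset from Theorem 1, we have $Q(\nabla J(\theta^0))=0$. Every iterate therefore equals $\theta^0$, and its loss is at least $1/10>2^{-b/2}$.

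Suppose instead that $d\ge8nm_x/b$. Take a model satisfying (2), with $\theta^0=0$ and all learning rates equal to $1/2$. Then $G\le1$, $J(\theta^0)\le1$, and $\nabla J$ is $2$-Lipschitz. As long as $J(\theta^t)>2^{-b/2}$, the gradient $g=\nabla J(\theta^t)$ satisfies
$$\|g\|\ge\frac{2^{-b/4}}{2n}\sqrt{J(\theta^t)}\ge2\cdot2^{-b}.$$
Consequently,
$$J(\theta^{t+1})\le J(\theta^t)-\tfrac14\|g\|^2+\tfrac14\|Q(g)-g\|^2\le\Big(1-\frac{3\cdot2^{-b/2}}{64n^2}\Big)J(\theta^t).$$
The target loss is reached in $O(bn^22^{b/2})$ steps. This argument applies to all consistent labels in $[-1,1]$, and it proves Corollary 1.

For Corollary 2, the objective is convex, so $J(\theta)\ge\frac1{10}-\epsilon G\|\theta-\theta^0\|$. $\blacksquare$

## V. Classification and Local Minima

Lemma 3 is not tied to the cosine neuron or to the squared loss. Let $\mathcal H$ consist of $2N$ functions $\mathcal X\to\{\pm1\}$ whose pairwise correlations under some distribution $\mu$ are at most $1/(2N)$ in absolute value. This is the condition that defines statistical query dimension [8]. For example, the $\binom{m_x}{k}$ parities of $k$ bits are orthogonal, and each is computed by a network with $k$ hidden ReLU units.

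In this section, the objective is the logistic loss
$$J(\theta)=\sum_i\alpha_i\log\big(1+e^{-y_if(x_i,\theta)}\big),$$
where the sample weights $\alpha_i$ are positive and sum to one.

**Theorem 3.** *Let $0<\epsilon\le1$, and suppose that $\log N\ge16(1+d/n)\log(9nd/\epsilon)$.*

*(a) For every $\phi:\mathcal X\to\mathbb B^d$, there are $h\in\mathcal H$, inputs $x_1,\dots,x_n$, and positive numbers $\lambda_i$ summing to one such that*
$$\Big\|\sum_{i=1}^n\lambda_ih(x_i)\phi(x_i)\Big\|\le\epsilon .$$

*(b) For every model with $d$ parameters and every $\theta^0$, some $h\in\mathcal H$ labels a weighted dataset of size $n$ with $\|\nabla J(\theta^0)\|\le\epsilon G\,J(\theta^0)$.*

*(c) Consider a model with $d$ parameters and inputs $(t,x)\in[-1,1]\times\mathcal X$. Suppose that its outputs at $\theta^0$ are zero and that its parameter gradient at $\theta^0$ is $L$-Lipschitz in $t$, where $L>0$. Then, for some $h\in\mathcal H$, the function $\operatorname{sign}(t)h(x)$ labels an equally weighted dataset of size $2n$ with $J(\theta^0)=\log2$ and $\|\nabla J(\theta^0)\|\le\epsilon L$. At least half of its inputs have $|t|=1$, and all of them have $|t|\ge\epsilon/(9d)$.*

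Part (a) is a sparse form of Carathéodory's theorem. When $N$ exceeds a fixed power of $nd/\epsilon$, it needs only $O(1+d\log(nd/\epsilon)/\log N)$ points, rather than $d+1$. Equivalently, suppose that one embedding makes every $n$ points linearly separable with margin greater than $\epsilon$, for every $h\in\mathcal H$. Then its dimension is $\Omega(n\log N/\log(nd/\epsilon))$.

A small gradient does not make a point a local minimum. With more samples, classical tools give exact critical points and true local minima for every architecture. The following proposition complements the architecture-specific constructions of [22], [23].

**Proposition 1.** *Let $\mathcal X=\{0,1\}^{m_x}$, and let $f$ be twice continuously differentiable in $\theta$.*

*(a) If $d<2^{m_x/2}$, then every $\theta$ is a critical point for some weighted dataset of at most $d+1$ samples labeled by a parity.*

*(b) If $D=d(d+3)/2<2^{m_x/2}$, then every $\theta$ in an open dense subset of $\mathbb R^d$ is a local minimum for some weighted dataset of at most $D+1$ samples labeled by a parity.*

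The loss at these points is positive. They are therefore suboptimal whenever the model can represent every parity with arbitrarily large margin.

## VI. Conclusions

For a fixed initialization and labels from one neuron, the number of parameters needed by $b$-bit gradient descent is $\Theta(nm_x/b)$. The same data can be expressed with $m_x+1$ parameters, and they can be trained with $O(n)$ parameters when the features are drawn independently of the data. Thus, that independence cannot be replaced by an assumption that the labels are simple, whatever the architecture.

The scope of the result has three limits.

1. The hard dataset depends on the initialization, and our proof does not find it efficiently.
2. For models that are nonlinear in their parameters, exact arithmetic or fresh noise may allow an escape from the point in Theorem 1. Proposition 1 gives exact obstructions only with more samples.
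3. For binary labels, Theorem 3 uses either sample weights or some inputs close to the decision boundary. We do not know whether both can be avoided at the same sample size.

## Appendix

### A. Proof of Theorem 3

Draw $h$ uniformly from $\mathcal H$, and set
$$p_h(x,k)=1+\operatorname{sign}(k)\,h(x).$$
The Gram matrix of $\mathcal H$ in $L^2(\mu)$ has operator norm at most $2$. Hence
$$\frac1{2N}\sum_{h\in\mathcal H}\big(\mathbb E_x[h(x)g(x)]\big)^2\le\frac1N\,\mathbb E_x\,g(x)^2,$$
which is (4). A pair $(x,k)$ is admissible exactly when $\operatorname{sign}(k)=h(x)$. With $K=\lceil8d/\epsilon\rceil\le9d/\epsilon$, condition (5) holds and $64N^{-3/16}<1$.

(a) Apply Lemma 3 with $v_k=(k/K)\phi$, and take $\lambda_i$ proportional to $|k_i|$. Since $\sum_i|k_i|/K\ge n/2$, the norm in question is at most $8d/K\le\epsilon$.

(b) Apply (a) to $\phi=\nabla_\theta f(\cdot,\theta^0)/G$. Write $y_i=h(x_i)$ and $f_i=f(x_i,\theta^0)$, and define
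$$\alpha_i=\lambda_i\big(1+e^{y_if_i}\big)/Z, \tag{11}$$
where $Z$ normalizes the sum. Then
$$\nabla J(\theta^0)=-\frac GZ\sum_i\lambda_iy_i\phi(x_i).$$
The inequality $\log(1+e^{-a})\ge1/(1+e^a)$ gives $J(\theta^0)\ge1/Z$, and the claim follows.

(c) Apply Lemma 3 with
$$v_k(x)=\frac{\nabla_\theta f\big((k/K,x),\theta^0\big)-\nabla_\theta f\big((-k/K,x),\theta^0\big)}{2L},$$
which satisfies (3). For each $i$, use the two inputs $(\pm|k_i|/K,x_i)$, whose labels are $\pm h(x_i)$. Their two loss gradients sum to $-Lv_{k_i}(x_i)$. Hence $\|\nabla J(\theta^0)\|\le2dL/K\le\epsilon L$. At least half of the indices have $|k_i|=K$, and all have $|k_i|/K\ge\epsilon/(9d)$. $\blacksquare$

### B. Proof of Proposition 1

Forster's theorem [12] gives the following statement. If vectors $\beta_h,\Phi(x)\in\mathbb R^r$ satisfy $h(x)\beta_h^\top\Phi(x)>0$ for all parities $h$ and all $x\in\{0,1\}^{m_x}$, then $r\ge2^{m_x/2}$.

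Consider any $\Phi:\mathcal X\to\mathbb R^r$ with $r<2^{m_x/2}$. For some parity $h$, the origin lies in the convex hull of the vectors $h(x)\Phi(x)$, since otherwise a separating hyperplane would supply each $\beta_h$. Carathéodory's theorem gives
$$\sum_i\lambda_ih(x_i)\Phi(x_i)=0$$
with at most $r+1$ terms and all $\lambda_i>0$. Choose the weights (11), evaluated at $\theta$. Taking $\Phi=\nabla_\theta f(\cdot,\theta)$ proves (a).

For (b), let $\Phi$ list the $D$ first and second partial derivatives of $f$ at $\theta$. Then $\nabla J(\theta)=0$, and the terms of the Hessian that contain second derivatives of $f$ cancel. What remains is
$$\nabla^2J(\theta)=\sum_ic_i\,\nabla_\theta f(x_i,\theta)\,\nabla_\theta f(x_i,\theta)^\top,\qquad c_i>0. \tag{12}$$

For each $X\subset\mathcal X$, the map $F_X:\theta\mapsto(f(x,\theta))_{x\in X}$ has locally constant rank on an open dense set. Let $\theta$ belong to the intersection of these finitely many sets, and take $X=\{x_i\}$.

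The constant rank theorem supplies $C^2$ local coordinates $(\theta',\theta'')$ in which $F_X$ depends only on $\theta'$ and has injective derivative with respect to $\theta'$. Thus $J$ also depends only on $\theta'$. At the critical point, (12) shows that its Hessian in $\theta'$ is positive definite. Therefore $\theta$ is a local minimum. $\blacksquare$
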